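# Convex Efficient Frontiers for Goal-Based Wealth Management: The Sharp Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saver pays a deterministic schedule of nonnegative contributions into a portfolio that follows a geometric Brownian motion with volatility $\sigma$. The schedule is satisficing if a wealth target at time $T$ is missed with probability at most $\alpha$. We prove that the $\alpha$-quantile of terminal wealth is concave in the schedule if and only if $\alpha\le\Phi(-\sigma\sqrt T)$. At these levels the satisficing schedules form a convex set, for any drift and any number of payment dates. The result extends to deterministic glide paths and to several independent accounts. It follows from a concavity theorem for nonnegative combinations of dependent lognormal variables whose logarithms have a tree-structured covariance. For one account with constant coefficients and $\alpha$ below the threshold, we characterize the unique cheapest plan under an income cap and determine when an uncapped saver should pay a lump sum. The proof represents terminal wealth as a sum of independent gamma variables whose weights move like repelling particles.

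## 1. Introduction

Halperin (2023) [9] poses retirement planning as an open-loop control problem. The saver fixes all contributions in advance and accepts any plan whose shortfall probability is at most $\alpha$. For contribution rates $u_0e^{\xi t}$, he reduces the backward Kolmogorov equation to a Schrödinger equation with the Morse potential. He then computes the boundaries of the satisficing set numerically and calls them efficient frontiers.

A grid search works for two parameters, but a plan with monthly payments has hundreds. To choose among all schedules one needs to know the shape of the satisficing set. Is a mixture of two acceptable plans acceptable? Is a locally cheapest plan globally cheapest? Both questions concern the concavity of a quantile of a sum of strongly dependent lognormal variables.

For Gaussian summands, concavity holds for $\alpha\le1/2$, as in Kataoka (1963) [10]. For lognormal summands, the log-concavity theory of Prékopa (1995) [13] makes the set of *failing* plans convex in the logarithms of the contributions, which is a different property. Dhaene *et al.* (2005) [5] optimize comonotonic approximations in place of the true quantile, and Gulisashvili and Tankov (2016) [8] find its asymptotics as $\alpha\to0$.

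The closest result is that of Gach and Hochgerner (2026) [6]. They prove concavity at a given weight vector for all sufficiently small $\alpha$, with a threshold that depends on the weights. With more than two summands they assume that all row sums of the inverse covariance matrix are positive. This excludes contribution plans, for which only one row sum is nonzero.

We find the exact range of concavity for contribution plans: it is $\alpha\le\Phi(-s)$, where $s^2$ is the largest total variance of a log-return. The same level suffices for every covariance generated by a tree. In this range Value-at-Risk is convex on long positions.

The proof uses the generalized gamma convolutions of Thorin (1977) [17] and Bondesson (1992, 2015) [2, 3]. Terminal wealth has the law of a weighted sum of independent gamma variables. We show that the weights depend on the plan as the eigenvalues of a matrix depend on its entries: the sum of the largest weights is convex. We also show that the weights are never more spread out than those of a single lognormal variable. Finally, we prove that up to the mode of a gamma sum, the conditional covariance of the summands increases with the sum. Together these facts give the theorem.

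Sect. 2 states the main results, and Sect. 3 applies them to plan optimization. Sect. 4 gives a summary. Appendix A proves the concavity theorem from two lemmas, which are established in Appendices B and C.

## 2. The set of satisficing plans

### 2.1 Portfolio dynamics

Consider finitely many accounts with values

$$d\Pi^j_t=\Pi^j_t\big(\bar r_j(t)\,dt+\sigma_j(t)\,dW^j_t\big)+u^j(dt).\tag{1}$$

The Brownian motions $W^j$ are independent, and $\bar r_j,\sigma_j$ are bounded deterministic functions. A *plan* $u=(u^j)$ consists of finite nonnegative measures on $[0,T]$. The model of [9] has one account with constant coefficients. The terminal value of a plan is

$$\Pi(u)=\sum_j\int G^j_t\,u^j(dt),\qquad G^j_t=\exp\Big(\int_t^T(\bar r_j-\tfrac12\sigma_j^2)\,dt'+\int_t^T\sigma_j\,dW^j\Big).$$

We assume that

$$s^2:=\max_j\int_0^T\sigma_j^2\,dt>0,\qquad\text{and put}\qquad\alpha_*:=\Phi(-s).\tag{2}$$

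Here $\Phi$ is the standard normal distribution function, with density $\varphi$. Throughout, $\alpha=\Phi(-z)$.

Let $q_\alpha(S)$ be the $\alpha$-quantile of a random variable $S$. Every variable below has an interval or a point as its support. Its quantiles are therefore continuous in $\alpha$, and they are the limits of the quantiles of any sequence converging to it in law.

Initial wealth is a plan $u^{\rm in}$ concentrated at $t=0$. For a target $\hat\Pi>0$, the satisficing set is

$$\mathcal S_\alpha=\big\{u:P[\Pi(u^{\rm in}+u)<\hat\Pi]\le\alpha\big\}=\big\{u:q_\alpha(\Pi(u^{\rm in}+u))\ge\hat\Pi\big\}.$$

### 2.2 Quantiles for tree-structured returns

A covariance matrix $\Sigma$ is *ultrametric* [4] if

$$\Sigma_{ij}\ge\min(\Sigma_{ik},\Sigma_{kj})\ge0\qquad\text{for all }i,j,k.\tag{3}$$

These are the covariances of Brownian motion on a rooted tree. The variables $\log G^j_t$ satisfy (3). So do the log-returns of independent accounts that are merged at fixed dates, and those of nested factor models with unit loadings.

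We also use the tail integral

$$I_\alpha(S)=\int_0^\alpha q_p(S)\,dp=\max_x\big\{\alpha x-E(x-S)_+\big\}=\min_{0\le H\le1,\ EH=\alpha}E[HS].\tag{4}$$

The last expression shows that $I_\alpha$ is concave in $S$.

**Theorem 1.** *Let $Z$ be a Gaussian vector in $\mathbb R^n$ with any mean and an ultrametric covariance $\Sigma$. Let $s>0$ satisfy $\max_i\Sigma_{ii}\le s^2$. For $z\ge s$ put*

$$\kappa=\frac{z-s}{\varphi(z)},\qquad R=q_\alpha-\kappa I_\alpha .$$

*Then $u\mapsto R\big(\sum_iu_ie^{Z_i}\big)$ is concave on $[0,\infty)^n$. In particular, so is $u\mapsto q_\alpha\big(\sum_iu_ie^{Z_i}\big)$.*

The proof is in Appendix A. The term $\kappa I_\alpha$ will give uniqueness of optimal plans.

We need the sensitivity formulae of Gouriéroux, Laurent and Scaillet (2000) [7]. Suppose that $E(x-S-\varepsilon Y)_+$ is smooth in $(x,\varepsilon)$ and that the density $f$ of $S$ is positive at $x=q_\alpha(S)$. Differentiating the maximum in (4) gives, at $\varepsilon=0$,

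$$\partial_\varepsilon I_\alpha(S+\varepsilon Y)=E[Y;\,S\le x],\qquad\partial^2_\varepsilon I_\alpha(S+\varepsilon Y)=-f(x)V(x),\tag{5}$$

where $V(x)=\operatorname{Var}(Y\mid S=x)$. The derivatives of $q_\alpha$ follow by applying $\partial_\alpha=f^{-1}\partial_x$.

### 2.3 The critical confidence level

**Theorem 2.** *Consider the model (1)–(2).*

*(a) If $\alpha\le\alpha_*$, then $R(\Pi(u))$ and $q_\alpha(\Pi(u))$ are concave in $u$. The set $\mathcal S_\alpha$ is convex for every target and every initial wealth. The constant $\kappa$ cannot be increased.*

*(b) If $\alpha>\alpha_*$, then $q_\alpha(\Pi(u))$ is not concave, even on plans with two payment dates. Suppose in addition that the initial wealth is held in one account attaining the maximum in (2), and does not meet the goal by itself. Then $\mathcal S_\alpha$ is not convex.*

*Proof.* Move each contribution to the nearest point of a finite time grid and apply Theorem 1. This operation is linear in $u$. As the grid is refined, terminal values converge in $L^1$, because $G^j$ is continuous with an integrable supremum. This proves the concavity and convexity statements in (a).

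For the rest, use an account attaining the maximum in (2). Given $\rho\in(0,1)$, choose $t$ with $\operatorname{Var}\log G_t=\rho s^2$. Take $S=G_0$ and $Y=G_t$ in (5). Smoothness follows by conditioning on $G_t$, since $G_0/G_t$ is an independent lognormal variable. Gaussian conditioning gives $V(x)=Cx^{2\rho}$ with $C>0$. At the quantile, $xf=\varphi(z)/s$ and $xf'/f=z/s-1$. Hence, for any constant $\kappa'$,

$$\partial_\varepsilon^2\,(q_\alpha-\kappa'I_\alpha)(G_0+\varepsilon G_t)\big|_{\varepsilon=0}=-\frac{V(x)}{sx}\big(z-s+2\rho s-\kappa'\varphi(z)\big).$$

For small $\rho$ this is positive whenever $\kappa'>(z-s)/\varphi(z)$. Thus $\kappa$ is optimal.

If $z<s$, we may take $\kappa'=0$, so $h(\varepsilon)=q_\alpha(G_0+\varepsilon G_t)$ is strictly convex near $0$. The measure $w_\varepsilon=\hat\Pi(\delta_0+\varepsilon\delta_t)/h(\varepsilon)$ gives the quantile $\hat\Pi$. Under the extra assumption in (b), $w_\varepsilon\ge u^{\rm in}$ for small $\varepsilon\ge0$. By strict convexity and homogeneity, the midpoint of $w_0$ and $w_\varepsilon$ gives a quantile below $\hat\Pi$. ∎

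The level $\alpha_*$ is the probability that the riskiest lump sum ends below its mode. In the example of [9], $\sigma=30\%$ and $T=20$, so $\alpha_*\approx9.0\%$. Of the six levels plotted there, the set of all satisficing schedules is convex at 3%, 5% and 7.5%. It is not convex at 10%, 15% and 20%.

## 3. Optimization of contribution plans: convex frontiers

In this section there is one account with constant $\bar r$ and $\sigma>0$. The initial wealth $\Pi_0$ is positive and does not meet the goal by itself. Contributions are paid on $[0,T)$, and their cost is $C(u)=\int e^{-r_dt}u(dt)$ for a discount rate $r_d$. Write

$$Q(u)=q_\alpha(\Pi(w)),\qquad\pi_u(t)=E\big[G_t\mid\Pi(w)=Q(u)\big],\qquad w=\Pi_0\delta_0+u.$$

**Theorem 3.**

*(a) Let $\alpha\le\alpha_*$. The satisficing plans with rate $u_0e^{\xi t}$ form a convex set in the coordinates $(u_0,u_T)$, where $u_T=u_0e^{\xi T}$.*

*(b) Let $\alpha<\alpha_*$. Impose an income cap $u\le\bar u$, where $\bar u$ is a satisficing plan. Then there is exactly one cheapest satisficing plan under the cap. It is characterized by $Q(u)=\hat\Pi$ and the existence of $c>0$ such that*

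$$u=\bar u\ \text{ on }\{t:e^{r_dt}\pi_u(t)>c\},\qquad u=0\ \text{ on }\{t:e^{r_dt}\pi_u(t)<c\}.\tag{6}$$

*(c) Let $\alpha\le\alpha_*$ and impose no cap. A single payment at time $0$ is a cheapest satisficing plan if and only if*

$$\bar r-r_d\ge\sigma^2+z\sigma/\sqrt T.\tag{7}$$

*Proof.* (a) The rate $u_0^{1-t/T}u_T^{t/T}$ is concave in $(u_0,u_T)$, and $Q$ is increasing and concave.

(b) We first differentiate $Q$. Write $G_t=B_te^{s(1-t/T)\zeta}$, where $\zeta=W_T/\sqrt T$, the process $B$ is independent of $\zeta$, and $B_0$ is constant. Given $B$, terminal wealth is an increasing bijection $A:\mathbb R\to(0,\infty)$ of $\zeta$, with $A'(\zeta)\ge s\Pi_0B_0e^{s\zeta}$. Its distribution function is $E\,\Phi(A^{-1}(x))$. The quantities $\varphi/A'$ and $G_t\varphi/A'$ are bounded by a constant times $1+\sup B$. We may therefore differentiate under the expectation along any segment of plans. This shows that $\pi_u$ is continuous and positive, and that the derivative of $Q$ at $u$ towards $u'$ is $\int\pi_u\,d(u'-u)$.

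A cheapest plan exists, because the capped plans form a weakly compact set on which $Q$ and $C$ are continuous. It satisfies $Q(u)=\hat\Pi$, since otherwise it could be scaled down. If (6) failed for every $c$, we could move payments at no cost to dates with larger $e^{r_dt}\pi_u(t)$. This would raise $Q$, and we could again scale down. Conversely, suppose $Q(u)=\hat\Pi$ and (6) holds. By concavity, every capped satisficing plan $u'$ obeys

$$0\le Q(u')-Q(u)\le\int\pi_u\,d(u'-u)\le c\,\big(C(u')-C(u)\big).\tag{8}$$

Now let $u$ and $u'$ both be cheapest. Their midpoint is also cheapest, so all three plans have $Q=\hat\Pi$. Both terms of $q_\alpha=R+\kappa I_\alpha$ are concave and $\kappa>0$, so $I_\alpha$ is additive on $\Pi(w),\Pi(w')$. These variables have no atoms. By (4), their events of falling below $\hat\Pi$ coincide almost surely.

The support of $G$ contains every positive continuous path ending at $1$. Hence the linear functionals $\mu=w-\hat\Pi\delta_T$ and $\mu'=w'-\hat\Pi\delta_T$ never have strictly opposite signs on the open cone of positive paths. The functional $\mu$ takes both signs there. It follows that $\mu'$ vanishes on a nonempty open part of $\ker\mu$, so it is a multiple of $\mu$. Comparing the atoms at $T$ gives $u=u'$.

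(c) For a single payment at time $0$, the Brownian bridge formula gives

$$\log\pi_u(t)=(1-t/T)\big[(\bar r-\tfrac12\sigma^2)T-z\sigma\sqrt T+\tfrac12\sigma^2t\big].$$

Thus (7) says exactly that $e^{r_dt}\pi_u(t)\le\pi_u(0)$ for all $t$. If it holds, use (8) with $c=\pi_u(0)$. If it fails, moving part of the payment improves the plan as above. ∎

Concavity also gives a closed-form test for a plan. For $\alpha\le\alpha_*$, superadditivity and approximation by finitely many payments yield

$$Q(u)\ge\int\exp\big((\bar r-\tfrac12\sigma^2)(T-t)-z\sigma\sqrt{T-t}\big)\,w(dt).$$

The right side is the quantile of the comonotonic upper bound used in [5]. That bound holds in convex order, which does not in general order individual quantiles. At these levels it is guaranteed to be conservative.

## 4. Summary

The planning problem of [9] changes its nature at the level $\Phi(-\sigma\sqrt T)$. At or below this level, the search over all contribution schedules is a convex program. Above it, the average of two satisficing plans can fail the goal.

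The results concern lower quantiles of long positions with deterministic coefficients and ultrametric covariance. They do not cover withdrawals, or repeated payments into several correlated funds, for which (3) generally fails. Both cases are natural subjects for further work.

## Appendix A: Gamma profiles and the proof of Theorem 1

A *profile* is a nonincreasing, right-continuous, integrable function $b:(0,\infty)\to[0,\infty)$. Let $S_b=\int b\,d\Gamma$, where $\Gamma$ is a standard gamma process. Then

$$Ee^{-pS_b}=\exp\Big(-\int_0^\infty\log(1+pb(m))\,dm\Big),\qquad E|S_a-S_b|\le\|a-b\|_1 .$$

We use the following published facts.

- The laws of $c+S_b$, with $c\ge0$, are exactly the generalized gamma convolutions with finite mean. The pair $(c,b)$ is unique, and $c$ is the left endpoint of the support [2, Sect. 3.1].
- Lognormal laws are generalized gamma convolutions [17].
- A product of independent generalized gamma convolutions is again one [3, Theorem 1].

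We also use a form of the continuity theorem [2, Theorem 3.1.5]:

**(L)** *If $S_{b_n}\to S_b$ in law with bounded means, then $b_n\to b$ at continuity points of $b$. If the means converge to $\int b$, then $b_n\to b$ in $L^1$.*

Indeed, $b_n(m)\le C/m$, so any subsequence has a further subsequence converging to some profile $b'$. Apply dominated convergence to $\log(1+pb_n)$ on $(0,1)$ and to $pb_n-\log(1+pb_n)$ on $(1,\infty)$. The limit law is that of some $c+S_{b'}$, so $b'=b$. The last assertion is Scheffé's lemma.

Let $L_v$ be lognormal with mean one and log-variance $v$. With independent factors and summands, define

- $\ell_v$ as the profile of $L_v$, for $v>0$;
- $\mathcal T_vb$ as the profile of $L_vS_b$, for $v\ge0$;
- $a\cup b$ as the profile of $S_a+S_b$, which is the joint decreasing rearrangement of $a$ and $b$.

A profile is everywhere positive exactly when $S_b$ has all negative moments. So $\ell_v$ is positive, and both operations preserve positivity.

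We compare positive profiles in two ways. We write $a\prec b$ if $\int_0^ma\le\int_0^mb$ for all $m$, with equality at $m=\infty$. We write $a\trianglelefteq b$, and call $a$ *flatter* than $b$, if $a/b$ is nondecreasing. All profiles in the next three lemmas are positive.

**Lemma A.1.** *Let $z>s$. If $a,b,c\trianglelefteq\ell_{s^2}$ and $c\prec a+b$, then $R(S_c)\ge R(S_a)+R(S_b)$.*

**Lemma A.2.**

1. *If $c\prec a+b$, then $\mathcal T_vc\prec\mathcal T_va+\mathcal T_vb$.*
2. *If $a\trianglelefteq b$, then $\mathcal T_va\trianglelefteq\mathcal T_vb$.*
3. *If $0<v\le v'$, then $\ell_v\trianglelefteq\ell_{v'}$.*
4. *The function $\tau\mapsto-\log\ell_v(e^\tau)$ is convex.*

These are proved in Appendices B and C, respectively.

**Lemma A.3.**

1. *If $c_i\prec a_i+b_i$ for $i=1,2$, then $c_1\cup c_2\prec(a_1\cup a_2)+(b_1\cup b_2)$.*
2. *If $a_1,a_2\trianglelefteq\ell_v$, then $a_1\cup a_2\trianglelefteq\ell_v$.*

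*Proof.* Part 1 follows from
$$\int_0^m(c_1\cup c_2)=\max_{m_1+m_2=m}\Big(\int_0^{m_1}c_1+\int_0^{m_2}c_2\Big).$$

For part 2, let $h(\tau)=-\log\ell_v(e^\tau)$, which is convex and nondecreasing. For $m<m'$, the hypothesis gives
$$0\le\log\frac{a_i(m)}{a_i(m')}\le h(\log m')-h(\log m).$$
In particular, $a_i$ is continuous.

Put $c=a_1\cup a_2$ and suppose $c(m)>c(m')$. Split $m=m_1+m_2$ so that $|\{a_i>c(m)\}|\le m_i\le|\{a_i\ge c(m)\}|$. Split $m'$ in the same way. Then $m_i\le m_i'$. If $m_i>0$, continuity gives $a_i(m_i)=c(m)$ and $a_i(m_i')=c(m')$.

Some $i$ has $m_i>0$ and $m_i'/m_i\le m'/m$. The interval $[\log m_i,\log m_i']$ then starts no later than $[\log m,\log m']$ and is no longer. Therefore
$$\log\frac{c(m)}{c(m')}\le h(\log m_i')-h(\log m_i)\le h(\log m')-h(\log m).\qquad∎$$

*Proof of Theorem 1.* Rescale the weights so that $Ee^{Z_i}=1$. By continuity we may take $z>s$ and positive weights, and replace $\Sigma$ by $(1-\varepsilon)\Sigma+\varepsilon s^2\mathrm{Id}$. Each diagonal entry is then positive and strictly larger than the other entries in its row.

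We show by induction on $n$, for all $s$, that $\sum u_ie^{Z_i}$ has a positive profile $b(u)$ with

$$b(u+u')\prec b(u)+b(u'),\qquad b(u)\trianglelefteq\ell_{s^2}.\tag{A.1}$$

For $n=1$ we have $b(u)=u\,\ell_{\Sigma_{11}}$, and Lemma A.2(3) applies.

For $n\ge2$, let $v=\min_{i,j}\Sigma_{ij}$. By (3), the relation $\Sigma_{ij}>v$ is an equivalence relation, and it has at least two classes. So the matrix $(\Sigma_{ij}-v)$ splits into two diagonal blocks, each satisfying our hypotheses with $s^2-v$ in place of $s^2$. If $b_1(u),b_2(u)$ are their profiles, then
$$b(u)=\mathcal T_v\big(b_1(u)\cup b_2(u)\big).$$
Since $\mathcal T_v\ell_{s^2-v}=\ell_{s^2}$, Lemmas A.3 and A.2 give (A.1).

By Lemma A.1, $R$ is superadditive in $u$. It is also positively homogeneous, hence concave. ∎

**Discretization.** Both remaining appendices use the following grid. For $0<\eta\le1/5$ put

$$\varrho=1+\eta,\qquad m_0=0,\qquad m_k=\tfrac12\eta^2(1+\varrho^{k-1})\quad(1\le k\le N),\qquad\beta_k=m_k-m_{k-1},$$

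where $N$ is the first index with $m_N\ge\eta^{-1/2}$. Then

$$\max_k\beta_k\le\sqrt\eta,\qquad\beta_2=\tfrac12\eta\beta_1,\qquad\beta_{k+1}=\varrho\beta_k\ \ (k\ge2),\qquad m_2\le\eta/4.\tag{A.2}$$

Let $\mathcal W=\{b_1>\dots>b_N>0\}$. We identify $b\in\mathcal W$ with the profile equal to $b_k$ on $[m_{k-1},m_k)$ and to $0$ from $m_N$ on. Put $\Lambda_k(b)=\sum_{i\le k}\beta_ib_i$. For a positive profile $b$, define $\hat b\in\mathcal W$ by

$$\hat b_k=\frac{e^{-\eta k/N}}{\beta_k}\int_{m_{k-1}}^{m_k}b .$$

This map is linear, and $\hat b\to b$ in $L^1$ as $\eta\to0$. If $a\prec b$, summation by parts gives $\Lambda_k(\hat a)\le\Lambda_k(\hat b)$ for all $k$. If $a\trianglelefteq b$, then $\hat a_k/\hat b_k$ is nondecreasing in $k$, because it is a weighted average of $a/b$ over the $k$-th cell.

## Appendix B: Gamma sums below the mode

Let $X_1,\dots,X_N$ be independent gamma variables with shapes $\beta_i$ and rates $\theta_i=1/b_i$, where $b\in\mathcal W$. Assume $N\ge2$ and $B=\sum\beta_i>3$, which holds for small $\eta$. Let $f$ be the density of $S=\sum X_i$. Primes denote derivatives in $x$. Put

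$$\lambda=f'/f,\qquad f_i(x)=\int_0^xe^{-\theta_it}f(x-t)\,dt,\qquad\psi_i=f_i/f,\qquad w_i=\theta_i+\lambda .$$

The function $\theta_if_i$ is the density obtained by raising $\beta_i$ by one. Consequently $E[X_i\mid S=x]=\beta_i\psi_i$, and

$$\sum_i\beta_i\psi_i=x,\qquad\psi_i'=1-w_i\psi_i,\qquad\sum_i\beta_iw_i\psi_i=B-1.\tag{B.1}$$

Let $D$ have the Dirichlet law with parameters $\beta_i$. Then $f$ is proportional to $x^{B-1}Ee^{-x\theta\cdot D}$. Differentiating in $\theta$ gives, for $a\in\mathbb R^N$,

$$\partial_{\theta_i}\lambda=-\beta_i\psi_i',\qquad(a\cdot\nabla_\theta)^2\lambda=\partial_x\operatorname{Var}(a\cdot X\mid S=x).\tag{B.2}$$

The first lemma uses a factorization familiar from the theory of bell-shaped functions; see Kwaśnicki (2020) [11].

**Lemma B.1.** *Let $P$ be a real polynomial of degree $d\le2$ with no zero in $(-\infty,0)$. Then $P(\partial_x)f$ has at most $d$ zeros in $(0,\infty)$.*

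*Proof.* Let $U(t)=\sum_{\theta_i\le t}\beta_i$ and $r=\lceil B\rceil-1$. For $1\le j\le r$ let $\tau_j=\min\{t:U(t)\ge j\}$. Then

$$Ee^{-pS}\prod_{j=1}^r(p+\tau_j)=C\exp\int_0^\infty\Big(\frac1{p+t}-\frac1{1+t}\Big)\omega(t)\,dt,$$

where $\omega=U-\min(\lfloor U\rfloor,r)$ takes values in $[0,1]$. A function of this form is a Stieltjes function [15, Theorems 6.10 and 7.3]. Ours is finite at $0$ and vanishes at infinity. Hence
$$\prod_{j=1}^r(\partial_x+\tau_j)f=\int e^{-tx}\,\nu(dt)$$
for a nonzero positive measure $\nu$ on $(0,\infty)$.

Set $k_0=P(\partial_x)f$ and $k_j=(\partial_x+\tau_j)k_{j-1}$. Then $k_r=\int P(-t)e^{-tx}\nu(dt)$ has no zeros. Apply Rolle's theorem to $e^{\tau_jx}k_{j-1}$. The step from $k_{j-1}$ to $k_j$ loses at most one zero, and it loses none if $k_{j-1}(0+)=0$. Since $k_{j-1}=O(x^{B-d-j})$ and $r<B$, only the last $d$ steps can lose a zero. ∎

In particular, $f'$ has exactly one zero, the mode $x_0$. Log-concavity up to the mode, the first claim below, goes back to Sato and Yamazato (1978) [14].

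**Lemma B.2.** *On $(0,x_0]$ we have $\lambda'<0$, $\lambda''>0$, and $\partial_x\operatorname{Var}(a\cdot X\mid S=x)\ge0$ for every $a\in\mathbb R^N$.*

*Proof.* On this interval $w_i>0$, and near $0$ we have $\lambda'<0$. If $\lambda$ is strictly decreasing on $(0,x)$, then $f_i'(x)>\lambda(x)f_i(x)$, that is, $\psi_i'(x)>0$. Differentiating the last identity in (B.1) gives $x\lambda'=-\sum\beta_iw_i\psi_i'<0$. So $\lambda'$ has no first zero in $(0,x_0]$, and $\psi_i'>0$ there.

Put $y_i=1/\psi_i$. Then $y_i'<0$ and

$$\lambda+\theta_i=y_i+y_i'/y_i.\tag{B.3}$$

Let $H$ and $H_i$ be the Hessians of $\lambda$ and $y_i$ in the variables $(x,\theta)$. Note that $y_i-\theta_i=f_i'/f_i$ is the function $\lambda$ with $\beta_i$ raised by one. Adding a constant to all rates subtracts that constant from $\lambda$. So all these Hessians annihilate $e=(0,1,\dots,1)$. We claim that they are positive definite modulo $e$ on $(0,x_0]$. By (B.2), this will prove the lemma.

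As $x\to0$, the Dirichlet representation gives
$$\lambda_{xx}=2(B-1)x^{-3}+O(1),\qquad\lambda_{x\theta}=O(1),\qquad\lambda_{\theta\theta}=2x\operatorname{Cov}D+O(x^2).$$
The same expansions apply with a raised shape, so the claim holds for small $x$.

Keep $\theta$ fixed and suppose the claim first fails at $x_1\le x_0$. There all the Hessians are positive semidefinite, and one has a null vector $(\dot x,a)\notin\mathbb Re$. Dots will denote derivatives in this fixed direction. We prove two implications at $x_1$.

*If $\ddot y_i=0$, then $\ddot\lambda=0$ and $\dot y_i=0$.* The direction lies in the kernel of $H_i$, so $\dot y_i'=0$. Also $\ddot y_i'\le0$, because $\ddot y_i>0$ to the left of $x_1$. Differentiating (B.3) twice leaves
$$0\le\ddot\lambda=\ddot y_i'/y_i+2y_i'\,\dot y_i^2/y_i^3 .$$
Both terms on the right are nonpositive, so both vanish.

*If $\ddot\lambda=0$, then $\ddot y_i=0$ for every $i$.* The direction lies in the kernel of $H$, so (B.2) gives $\dot\psi_i'=0$ for every $i$. By (B.1),

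$$\dot w_i\psi_i=-w_i\dot\psi_i.\tag{B.4}$$

Differentiate the last identity in (B.1) twice and use (B.4):
$$0=x\ddot\lambda=\sum_i\beta_iw_i\Big(\frac{2\dot\psi_i^2}{\psi_i}-\ddot\psi_i\Big)=\sum_i\beta_iw_i\psi_i^2\,\ddot y_i .$$
All terms of the last sum are nonnegative, so all vanish.

Together the two implications give $\ddot\lambda=0$ and $\dot\psi_i=0$ for every $i$. Then $\dot x=\sum\beta_i\dot\psi_i=0$, and (B.4) gives $a_i=-\dot\lambda$ for every $i$. The direction is thus a multiple of $e$, a contradiction. ∎

For fixed $\alpha$, define $\kappa(b)=f'(x)/f(x)^2$ at $x=q_\alpha(S_b)$. It is positive exactly when the quantile lies below the mode.

**Lemma B.3.** *If $b,\tilde b\in\mathcal W$, the ratio $b_i/\tilde b_i$ is nondecreasing in $i$, and $\kappa(\tilde b)>0$, then $\kappa(b)\ge\kappa(\tilde b)$.*

*Proof.* Take any weights in $\mathcal W$ and fix $x\le x_0$. Direct differentiation gives
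$$\psi_i''(x)=\frac1{f(x)}\int_0^xe^{-\theta_it}k(x-t)\,dt,\qquad k(y)=\big[(\partial_y-\lambda(x))^2-\lambda'(x)\big]f(y).$$
Since $\lambda'(x)<0$, Lemma B.1 shows that $k$ has at most two zeros. Also $k(x)=0$ and $k'(x)=f(x)\lambda''(x)>0$. So for some $t_0\in(0,x]$, the function $k(x-t)$ is nonpositive for $t<t_0$ and nonnegative for $t_0<t<x$.

It follows that $e^{\theta_it_0}\psi_i''(x)$ is nonincreasing in $i$. Thus $\psi_i''(x)$ changes sign at most once, from plus to minus. Since $\sum\beta_i\psi_i''=0$, we obtain

$$\sum_i\gamma_i\beta_i\psi_i''(x)\ge0\qquad\text{for every nonincreasing sequence }\gamma_i.\tag{B.5}$$

Take $\gamma_i=\log(\tilde b_i/b_i)$ and follow the path $b_ie^{\tau\gamma_i}$, $0\le\tau\le1$, which stays in $\mathcal W$. By (5), $\partial_\tau q_\alpha=\sum\gamma_i\beta_i\psi_i(q_\alpha)$. Since $\kappa(\cdot)=-\partial_\alpha\log\partial_\alpha q_\alpha$, its derivative along the path is $-f^{-1}\sum\gamma_i\beta_i\psi_i''$. By (B.5), this is nonpositive wherever $\kappa(\cdot)>0$. Following the path backwards from $\tau=1$ proves the lemma. ∎

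*Proof of Lemma A.1.* Put $\ell=\ell_{s^2}$ and $\kappa_\eta=\kappa(\hat\ell)$. We first show that $\kappa_\eta\to\kappa$.

The distribution functions of $S_{\hat\ell}$ converge to that of $L_{s^2}$. The lower limit of their modes is at least the lognormal mode $x_*$. Otherwise the limiting distribution function would be concave on an interval to the left of $x_*$. On compact subintervals of $(0,x_*)$, the distribution functions are thus eventually convex and the log-densities concave. Convexity gives locally uniform convergence, first of the densities and then of their logarithmic derivatives. As $z>s$, the limiting quantile lies below $x_*$. There the lognormal value of $f'/f^2$ is $(z-s)/\varphi(z)$, as required.

Take $\eta$ so small that $\kappa_\eta>0$. The set
$$\mathcal C=\{b\in\mathcal W:\ b_k/\hat\ell_k\text{ is nondecreasing in }k\}$$
is a convex cone containing $\hat a,\hat b,\hat c$. By Lemma B.3, at every point of $\mathcal C$ the quantile $x$ lies below the mode and $\lambda(x)\ge\kappa_\eta f(x)$.

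Let $I^\circ$ and $R^\circ$ be $I_\alpha$ and $q_\alpha-\kappa_\eta I_\alpha$ evaluated on the centered variable $S-ES$. Suppose that some derivative of $I^\circ$ in the weights has the form $-F(x)$, with $F\ge0$ and $F'\ge\lambda F$. Then on $\mathcal C$ the same derivative of $R^\circ$ is
$$-F'/f+\kappa_\eta F\le0.$$
We apply this observation twice.

- For a second directional derivative, (5) gives $F=fV$. Lemma B.2 gives $F'\ge\lambda F$. So $R^\circ$ is concave on $\mathcal C$.
- By (5), $\partial I^\circ/\partial b_i=-\beta_if_i$. In the coordinates $\Lambda_k$ this reads $\partial I^\circ/\partial\Lambda_k=-F$, with $F=f_k-f_{k+1}$ and $f_{N+1}=0$. This $F$ is the convolution of $f$ with a nonnegative function. Since $\lambda$ decreases on $(0,x]$, we have $F'\ge\lambda F$. So $\partial R^\circ/\partial\Lambda_k\le0$ on $\mathcal C$.

The second computation is the usual one for Schur comparisons of gamma sums [1, 19]. Using homogeneity as well, we conclude that
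$$R^\circ(\hat c)\ge R^\circ(\hat a+\hat b)\ge R^\circ(\hat a)+R^\circ(\hat b).$$
Let $\eta\to0$. The centering terms cancel because $\int c=\int a+\int b$. ∎

## Appendix C: A particle system for lognormal returns

We approximate $\mathcal T_v$ by a deterministic flow on $\mathcal W$. The interaction is modeled on Dyson's repulsion of eigenvalues. Its high-temperature regime is connected with transforms like that of $S_b$; see Mergny and Potters (2022) [12] for the additive case. Wang and Yin (2026) [18] use a different evolution of gamma weights to study powers of gamma convolutions.

We repeatedly use Kamke's comparison theorem [16, Ch. 3]. A locally Lipschitz vector field on an open convex set is *cooperative* if each component is nondecreasing in the other coordinates. For such a field, a subsolution that starts below a supersolution stays below it.

**The flow.** For $i<j$ let $c_{ij}=c_{ji}=\beta_i\beta_j+\frac12\beta_j1_{\{j=i+1\}}$. For $\chi\in\{0,1\}$ consider

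$$\beta_i\dot b_i=\sum_{j\ne i}c_{ij}\frac{b_ib_j}{b_i-b_j}-\chi\beta_1b_1\,1_{\{i=1\}}.\tag{C.1}$$

Dots now denote time derivatives. Put $y_i=\log b_i$ and $g(x)=1/(e^x-1)$, so that $g(-x)=-1-g(x)$. Then (C.1) is the gradient system
$$\beta_i\dot y_i=\frac{\partial\mathcal E}{\partial y_i},\qquad\mathcal E=\sum_{i<j}c_{ij}\log\big(e^{-y_j}-e^{-y_i}\big)-\chi\beta_1y_1 .$$
The mean $\sum\beta_ib_i$ is nonincreasing, and it is constant if $\chi=0$. The sum $\sum\beta_iy_i$ decreases at a constant rate. So $y$ stays bounded on bounded time intervals. Since $\mathcal E$ is nondecreasing, particles cannot collide. Solutions therefore exist in $\mathcal W$ for all positive times.

**Consistency.** Let $\mathcal L(t,p)=\prod_i(1+pb_i(t))^{-\beta_i}$ and $r_i=pb_i/(1+pb_i)$. Then
$$\frac{\mathcal L_t}{\mathcal L}=\sum_{i<j}c_{ij}r_ir_j+\chi\beta_1r_1,\qquad\frac{p^2\mathcal L_{pp}}{\mathcal L}=\Big(\sum_i\beta_ir_i\Big)^2+\sum_i\beta_ir_i^2 .$$
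Subtracting gives
$$\frac{\mathcal L_t-\frac12p^2\mathcal L_{pp}}{\mathcal L}=\chi\beta_1r_1-\tfrac12\beta_1r_1^2-\tfrac12\sum_i\beta_i^2r_i^2+\tfrac12\sum_{i\ge2}\beta_ir_i(r_{i-1}-r_i).$$
The $r_i$ lie in $(0,1)$ and decrease in $i$, and $\sum\beta_ir_i\le-\log\mathcal L$. By (A.2), $|\mathcal L_t-\frac12p^2\mathcal L_{pp}|\le2\sqrt\eta$. Apply Itô's formula to $\mathcal L(v-t,pe^{W_t-t/2})$ to obtain

$$\big|\mathcal L(v,p)-E\,\mathcal L(0,pL_v)\big|\le2v\sqrt\eta .\tag{C.2}$$

Together with (L), this has two consequences as $\eta\to0$.

- If $\chi=0$ and $b(0)=\hat b$, then $b(v)\to\mathcal T_vb$ in $L^1$ and at continuity points.
- For either $\chi$, suppose $\sum\beta_ib_i(0)=1$ and $b_1(0)/b_N(0)\le e$. The initial variance is at most $e/m_N\to0$. So $b(v)\to\ell_v$ at continuity points, for every $v>0$.

**Proof of Lemma A.2(1).** Take $\chi=0$. Then
$$\dot\Lambda_k=\mathcal G_k(b):=\sum_{i\le k<j}c_{ij}\Big(b_j+\frac{b_j^2}{b_i-b_j}\Big).$$
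Each $\mathcal G_k$ is convex and positively homogeneous, hence subadditive. So the sum of two solutions is a supersolution.

The system is cooperative in $\Lambda$. To see this, note that
$$\frac1{\beta_i}\frac{\partial\mathcal G_k}{\partial b_i}=-\sum_{j>k}\frac{c_{ij}}{\beta_i}\frac{b_j^2}{(b_i-b_j)^2}\quad(i\le k),\qquad\frac1{\beta_j}\frac{\partial\mathcal G_k}{\partial b_j}=\sum_{i\le k}\frac{c_{ij}}{\beta_j}\frac{b_i^2}{(b_i-b_j)^2}\quad(j>k).$$
The first expression is nonincreasing in $i\le k$. The second is positive and nonincreasing in $j>k$. Now $\partial_{\Lambda_l}=\beta_l^{-1}\partial_{b_l}-\beta_{l+1}^{-1}\partial_{b_{l+1}}$, with the last term absent for $l=N$. Hence $\partial\mathcal G_k/\partial\Lambda_l\ge0$ for $l\ne k$.

For the solutions starting at $\hat a,\hat b,\hat c$, comparison gives $\Lambda_k(c(v))\le\Lambda_k(a(v))+\Lambda_k(b(v))$. Let $\eta\to0$. The total integrals agree because $\mathcal T_v$ preserves means. ∎

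**Proof of Lemma A.2(2).** The gaps $d_k=y_k-y_{k+1}$ satisfy a closed system. Write $g_k=g(d_k)$ and $g_N=0$. Let $D_{kj}$ be the distance from $y_j$ to the interval $[y_{k+1},y_k]$. Then
$$\dot d_k=\mathcal F_k(d):=M_k+n_k-n_{k+1},$$
where
$$M_k=(\beta_k+\beta_{k+1})g_k+\beta_k-\sum_{j\ne k,k+1}\beta_j\big[g(D_{kj})-g(D_{kj}+d_k)\big],$$
$$n_1=\tfrac14\eta g_1-\chi,\qquad n_k=\tfrac12(\varrho g_k-1-g_{k-1})\quad(k\ge2).$$
The function $g$ is decreasing and convex on $(0,\infty)$. So each bracket is positive and decreases in $D_{kj}$, which is a sum of gaps other than $d_k$. The term $n_k-n_{k+1}$ increases in $d_{k-1}$ and $d_{k+1}$. Thus $\mathcal F$ is cooperative.

Take $\chi=0$. If $a\trianglelefteq b$, the gaps of $\hat a$ are at most those of $\hat b$. This remains true at time $v$. Let $\eta\to0$. ∎

**Proof of Lemma A.2(3).** From now on take $\chi=1$. We construct an almost flat initial state whose gaps all increase.

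For $K>0$, the function $\mathcal E-\frac K2\sum\beta_iy_i^2$ tends to $-\infty$ at infinity and at collisions. It therefore has a maximizer. There $\dot y=Ky$, so $\mathcal F(d)=Kd>0$. Since $xg(x)\le1$ for $x>0$,
$$K\sum_i\beta_iy_i^2=\sum_iy_i\frac{\partial\mathcal E}{\partial y_i}\le C(1+|y|),$$
with $C$ independent of $K$. So the maximizer tends to $0$ as $K\to\infty$. Choose $K$ so that its gaps sum to at most one.

Let $\bar d(t)$ be the solution starting from these gaps. Its derivative starts positive and solves a linear system with nonnegative off-diagonal entries. Hence $\mathcal F(\bar d(t))\ge0$ for all $t$, and $\bar d(v)\le\bar d(v')$ for $v\le v'$. Normalize the initial mean to one. By (C.2), the corresponding profiles converge to $\ell_v$ and $\ell_{v'}$, which proves the claim. ∎

**Proof of Lemma A.2(4).** The points $\tau_k=\log(m_k-\eta^2/2)$ are equally spaced. The discrete form of the claim is therefore that the gaps are nondecreasing in $k$. We prove this for the modified system $\dot d=\mathcal F^+(d)$, where $\mathcal F_k^+=\max(\mathcal F_k,0)$. This system is also cooperative.

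Suppose $d_1\le\dots\le d_{N-1}$ and $d_k=d_{k+1}$. We claim that

$$\mathcal F^+_{k+1}(d)\ge\mathcal F^+_k(d).\tag{C.3}$$

If $k=1$, then $n_1-n_2=-\frac14\eta g_1-\frac12$ and $M_1\le m_2g_1+\beta_1$. By (A.2), $\mathcal F_1<0$, and (C.3) follows.

If $k\ge2$, then
$$n_k-n_{k+1}=\tfrac12(g_k-g_{k-1})\le0,\qquad n_{k+1}-n_{k+2}=\tfrac12\varrho\,(g_{k+1}-g_{k+2})\ge0 .$$
Next compare $M_{k+1}$ with $\varrho M_k$. The terms outside the sums are equal. Monotonicity of the gaps gives $D_{k+1,j+1}\ge D_{kj}$. So for $j\ge2$, term $j+1$ of the sum in $M_{k+1}$ is at most $\varrho$ times term $j$ of the sum in $M_k$. Terms $1$ and $2$ together are at most $\varrho$ times term $1$, because both distances are at least $D_{k1}$ and $\beta_1+\beta_2\le\varrho\beta_1$. Hence $M_{k+1}\ge\varrho M_k$. It follows that $\mathcal F_{k+1}\ge\varrho\mathcal F_k$, which gives (C.3).

By (C.3), the locally Lipschitz field $\mathcal F^+$ never points out of the cone of nondecreasing gaps. This cone is therefore invariant.

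Let $\underline d$ and $d^+$ solve the original and modified systems, both starting with all gaps equal to $\min_k\bar d_k(0)$. Then $d^+_k(v)$ is nondecreasing in $k$. For the modified system, $\underline d$ is a subsolution and $\bar d$ is a solution. So $d^+$ exists for all positive times and
$$\underline d(v)\le d^+(v)\le\bar d(v).$$

With initial mean one, the profiles belonging to $\underline d(v)$ and $\bar d(v)$ both converge to $\ell_v$. Let $m<m'$ be continuity points of $\ell_v$, lying in cells $k$ and $k'$. As $\eta\to0$,
$$\tau_k\to\log m,\qquad\tau_{k'}\to\log m',\qquad\sum_{k\le i<k'}d_i^+(v)\to\log\frac{\ell_v(m)}{\ell_v(m')}.$$
The map $\tau_k\mapsto\sum_{i<k}d_i^+(v)$ is convex, and its three-point inequality passes to the limit. Right-continuity extends the inequality to all points. ∎

## References

[1] M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman, Inequalities for linear combinations of gamma random variables, *Canad. J. Statist.* 15 (1987).

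[2] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Lecture Notes in Statistics 76, Springer (1992).

[3] L. Bondesson, A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables, *J. Theoret. Probab.* 28 (2015).

[4] C. Dellacherie, S. Martínez and J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*, Springer (2014).

[5] J. Dhaene, S. Vanduffel, M. J. Goovaerts, R. Kaas and D. Vyncke, Comonotonic approximations for optimal portfolio selection problems, *J. Risk Insur.* 72 (2005).

[6] F. Gach and S. Hochgerner, On the asymptotic shape of quantile surfaces, arXiv:2609.31345 (2026).

[7] C. Gouriéroux, J.-P. Laurent and O. Scaillet, Sensitivity analysis of Values at Risk, *J. Empir. Finance* 7 (2000).

[8] A. Gulisashvili and P. Tankov, Tail behavior of sums and differences of log-normal random variables, *Bernoulli* 22 (2016).

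[9] I. Halperin, SCOP: Schrödinger Control Optimal Planning for Goal-Based Wealth Management, arXiv:2309.05926 (2023).

[10] S. Kataoka, A stochastic programming model, *Econometrica* 31 (1963).

[11] M. Kwaśnicki, A new class of bell-shaped functions, *Trans. Amer. Math. Soc.* 373 (2020).

[12] P. Mergny and M. Potters, Rank one HCIZ at high temperature: interpolating between classical and free convolutions, *SciPost Phys.* 12 (2022).

[13] A. Prékopa, *Stochastic Programming*, Kluwer (1995).

[14] K. Sato and M. Yamazato, On distribution functions of class L, *Z. Wahrsch. Verw. Gebiete* 43 (1978).

[15] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, de Gruyter (2010).

[16] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society (1995).

[17] O. Thorin, On the infinite divisibility of the lognormal distribution, *Scand. Actuar. J.* (1977).

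[18] M. Wang and S. Yin, Powers of generalized gamma convolutions, arXiv:2609.26558 (2026).

[19] Y. Yu, On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables, *Ann. Appl. Probab.* 27 (2017).
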